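# Position-Wise Estimators Pay a Polynomial Price in Off-Policy Ranking Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard off-policy estimators for the Item-Position Model estimate the reward at each of $k$ positions and add the results. Jeunen and Gupta recently showed that, at every position, an optimal additive baseline asymptotically improves on self-normalisation. We ask how much is lost by the position-by-position construction itself.

With $n$ samples, the best position-wise estimator can exceed the minimax Mean Squared Error by a factor of order $\min\{n,k^{2/3}\}$, and this order is exact. If each summand may use $d\le\sqrt k$ positions jointly, the factor is of order $\min\{n,(k/d^2)^{2/3}\}$. Pairwise corrections therefore improve it only by a constant. A single baseline, shared by all positions and fitted on the evaluation data, is minimax optimal up to a universal constant for every distribution of the weights.

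## 1 Introduction & Motivation

Search engines and recommender systems show ranked lists, and Off-Policy Evaluation (OPE) uses their logs to predict the value of a new ranking policy. Inverse Propensity Scoring (IPS) over whole lists is too noisy for this task. The Item-Position Model (IPM) instead assigns one importance weight to each position [8].

Variance reduction for this model is usually imported from the single-action setting, one position at a time. Clipping [4] gives clipped IPM [8], and self-normalisation [14] gives SNIPM [9]. Additive baselines [2], known elsewhere as regression estimators [3, 7], give the $\beta^\star_\perp$-IPM estimator of Jeunen and Gupta [6] and a later variant for A/B tests [5]. Vlassis et al. [15] study control variates for slates under factored policies.

Jeunen and Gupta prove that $\beta^\star_\perp$-IPM asymptotically dominates SNIPM at each position. They leave the dependence between positions to future work, and point to jointly optimal baselines. Yet any fixed vector of baselines still gives a sum of position-wise estimates. This raises a broader question: *how accurate can such a sum be, whatever is done at each position?*

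Our benchmark is the finite-sample minimax risk, which Wang et al. [16] and Ma et al. [10] studied for single actions. We know of no earlier lower bound for position-wise estimators as a class. Our contributions are:

1. **The exact order of the loss.** It is $\min\{n,k^{2/3}\}$ for position-wise estimators, and we determine it for every order of interaction. For large $n$, interactions among about $\sqrt k$ positions are necessary and sufficient to remove it.
2. **A parameter-free remedy.** One shared baseline, fitted in-sample, is minimax optimal up to a universal constant. The weights need not have finite variance.
3. **Bounds for existing estimators.** Fitted position-wise baselines lose a factor of order $k$. Self-normalisation loses at least order $\sqrt n$, even with a shared normaliser.
4. **A safe way to fit baselines jointly.** The resulting estimator keeps the minimax guarantee, and is asymptotically no worse than SNIPM for the whole ranking.

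## 2 Off-Policy Ranking Evaluation, Background & Notation

A logging policy $\pi_0$ sees a context $x$ and shows a ranking $(a_1,\dots,a_k)$. Position $j$ yields a reward $r_j\in[0,1]$ and has weight $w_j=\pi(a_j\mid x,j)/\pi_0(a_j\mid x,j)$, with $\mathbb E[w_j]=1$. Under the IPM, the target policy $\pi$ has value
$$V=\sum_{j=1}^k\mathbb E[w_jr_j].$$
The dataset $\mathcal D$ holds $n$ i.i.d. copies of $(\boldsymbol w,\boldsymbol r)$. As in [6], estimators are functions of these weights and rewards. Two examples are
$$\hat V_{\rm SNIPM}=\sum_{j}\frac{\sum_i w_{ij}r_{ij}}{\sum_i w_{ij}},\qquad 
\hat V_{\boldsymbol\beta\text{-IPM}}=\sum_{j}\Big(\beta_j+\frac1n\sum_i w_{ij}(r_{ij}-\beta_j)\Big),$$
with any fixed convention for $0/0$ in SNIPM.

An estimator has **order $d$** if it can be written as
$$\hat V=\sum_{J\subseteq\{1,\dots,k\},\ |J|\le d}f_J(\mathcal D_J).$$
Here $\mathcal D_J$ holds the weights and rewards of all $n$ samples at the positions in $J$, and the measurable functions $f_J$ are arbitrary. Estimators of order one are **position-wise**.

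Let $\mu$ be the law of $\boldsymbol w$. Write $\mathcal R(\hat V,\mu)$ for the supremum of the Mean Squared Error (MSE) over all conditional laws of $\boldsymbol r$ given $\boldsymbol w$. Every such law occurs under the IPM. Indeed, let $\pi_0$ draw $\boldsymbol\omega\sim\mu$ and show an item labelled $(j,\boldsymbol\omega)$ at position $j$, and let $\pi$ draw that position's label from $\omega_j\,\mu(d\boldsymbol\omega)$.

Let $\mathcal R^\star(\mu)$ be the infimum of $\mathcal R(\hat V,\mu)$ over all estimators, and $\mathcal R_d(\mu)$ the infimum over those of order $d$. Both allow tuning to $\mu$. The **price** of an estimator is $\sup_\mu\mathcal R(\hat V,\mu)/\mathcal R^\star(\mu)$, and the price of order $d$ is
$$\Pi(n,k,d)=\sup_\mu\frac{\mathcal R_d(\mu)}{\mathcal R^\star(\mu)}.$$

The minimax risk is governed by the total weight $S=\sum_jw_j$. Let $\tau>0$ be the unique solution of $\tau=n\,\mathbb E(S-\tau)_+$, and define
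$$u=\min(S,\tau),\quad v=S-u,\quad B=\mathbb E[v]=\tau/n,\quad Q=\mathbb E[u^2].$$
Since $uv=\tau v$, we have
$$\rho\triangleq B^2+Q/n=\mathbb E[Su]/n.\tag{1}$$
Also $Q\ge(k-B)^2$, which gives $\rho\ge k^2/(n+1)$. Ratios with denominator $S$ are taken to be zero when $S=0$.

The following lemma is a version of Theorem 1 of Ma et al. [10]. We prove it to obtain explicit constants in our setting.

**Lemma 1 (The minimax benchmark).** *We have $\rho/16\le\mathcal R^\star(\mu)\le\rho/4$. Moreover, every random variable $u'$ with $0\le u'\le S$ satisfies*
$$\rho\le(\mathbb E[S-u'])^2+\mathbb E[u'^2]/n.\tag{2}$$

*Proof.* Splitting $S=(S-u')+u'$ in (1) gives
$$\rho\le B\,\mathbb E[S-u']+\sqrt{Q/n}\,\sqrt{\mathbb E[u'^2]/n}.$$
The Cauchy–Schwarz inequality now yields (2).

The estimator $\frac k2+\frac1n\sum_i\frac{u_i}{S_i}\sum_jw_{ij}(r_{ij}-\frac12)$ has absolute bias at most $B/2$ and variance at most $Q/(4n)$. This proves the upper bound.

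For the lower bound, set $\varepsilon=1/(n\sqrt{2\rho})$, so that $\varepsilon^2u^2\le\frac12$ and $\varepsilon^2Q\le\frac1{2n}$. Let all $k$ rewards equal one Bernoulli variable with conditional mean $(1\pm\varepsilon u)/2$. By (1), the two policy values are $k/2\pm\sqrt{\rho/8}$.

Let $p_\pm$ be the two densities of $\mathcal D$. As $\sqrt{1-z}\ge1-(2-\sqrt2)z$ on $[0,\frac12]$,
$$\int\sqrt{p_+p_-}=\Big(\mathbb E\sqrt{1-\varepsilon^2u^2}\Big)^n\ge\Big(1-\frac{1-1/\sqrt2}{n}\Big)^n\ge\frac1{\sqrt2}.$$
By pointwise minimisation and Cauchy–Schwarz, the average of the two MSEs is at least
$$\frac\rho8\int\frac{2p_+p_-}{p_++p_-}\ge\frac\rho8\Big(\int\sqrt{p_+p_-}\Big)^2\ge\frac\rho{16}.\qquad\square$$

## 3 Theoretical Contributions

### 3.1 Estimators of order $d$ pay $(k/d^2)^{2/3}$

**Theorem 2 (The price of limited interaction).** *Let $n\ge1$ and $1\le d\le k$, and set*
$$\Gamma=\min\Big\{n,\ \max\{1,k/d^2\}^{2/3}\Big\}.$$
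*Then*
$$\frac{\Gamma}{44}\le\Pi(n,k,d)\le35\,\Gamma.$$

The intuition for $d=1$ is as follows. Suppose about $\Lambda$ logged rankings match a deterministic target at a single position, so that an MSE of order $k^2/\Lambda$ is attainable. Move a fraction $\Lambda^{-1/2}$ of the weight to rankings that match at every position. An unrestricted estimator can afford to ignore these rankings, but a position-wise estimator cannot recognise them. One appears in the dataset with probability about $\sqrt\Lambda/k$ and shifts the estimate by about $k^2/\Lambda$. This adds $k^3/\Lambda^{3/2}$ to the MSE, which is of order $k^2$ when $\Lambda=k^{2/3}$.

The threshold $d\approx\sqrt k$ has the same origin as the approximate degree of the OR function [11]. Our lower bound draws on moment matching (cf. [17]) and on the change-of-measure argument behind constrained risk inequalities [1].

*Proof.* Steps 1–4 prove the lower bound, and Step 5 proves the upper bound.

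**Step 1: An interpolation formula.** Let $N=2d-1$. For $l=1,\dots,2N$, put
$$\psi_l=\frac{(2l-1)\pi}{2N},\qquad c_l=\frac1{4N\sin^2(\psi_l/2)}.$$
Riesz's formula [13] states that every trigonometric polynomial $F$ of degree at most $N$ satisfies
$$F'(0)=\sum_l(-1)^{l+1}c_lF(\psi_l).$$
Taking $F(\psi)=\sin N\psi$ shows that $\sum_lc_l=N$.

Let $P$ be a polynomial of degree at most $d$ with $P(0)=0$. Applying the formula to $F(\psi)=P(\sin^2\psi)/\sin\psi$ gives
$$P'(0)=\sum_l\lambda_lP(t_l),\qquad t_l=\sin^2\psi_l\ge\frac1{N^2},\qquad|\lambda_l|=\frac{c_l}{\sqrt{t_l}},\tag{3}$$
where the $\lambda_l$ do not depend on $P$.

**Step 2: The logging policy.** Take parameters $0<\alpha\le\frac12$ and $0<\varphi\le1$ such that
$$\eta\triangleq\frac{\alpha N^2}{k\varphi}\le\frac1{9n}.\tag{4}$$
Set $b_l=\varphi\alpha c_l/(Nkt_l)$. By (3), $b\triangleq\sum_lb_l\le\eta\le\frac19$.

There is one context, and each position has two items of its own. The target always shows the first item. The logging policy shows the first item at position $j$ exactly when $h_j=1$, where $\boldsymbol h\in\{0,1\}^k$ comes from the following mixture:

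- *Single*, with probability $\alpha$: one uniformly chosen coordinate is $1$, and the others are $0$.
- *Type $l$*, with probability $b_l$: the coordinates are i.i.d. Bernoulli$(t_l)$.
- *Empty*, with probability $1-\alpha-b$: all coordinates are $0$.

Then $w_j=h_j/p$, where $p=\alpha/k+\sum_lb_lt_l=\alpha(1+\varphi)/k$.

Consider the rewards $r_j=\theta h_j$ for $\theta\in\{0,1\}$. They obey the IPM, and $V=k\theta$. Given an estimator of order $d$, let $G(\boldsymbol h_1,\dots,\boldsymbol h_n)$ be its output under $\theta=1$ minus its output under $\theta=0$. Since $G-k$ is the difference of the two errors,
$$\mathbb E(G-k)^2\le4\max_\theta\mathrm{MSE}_\theta.\tag{5}$$
The two datasets coincide when all patterns vanish, so $G(\boldsymbol0,\dots,\boldsymbol0)=0$.

**Step 3: A signed change of measure.** Define a random variable $Z$ from the mixture component. It equals $1$ on *Single* and $z_l=-\alpha\lambda_l/(kb_l)$ on *Type $l$*. On *Empty*, it takes the value that makes $\mathbb E[Z]=1$. We claim that
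$$\mathbb E[Zf(\boldsymbol h)]=f(\boldsymbol0)\tag{6}$$
whenever $f$ is a sum of functions of at most $d$ coordinates each.

We may assume $f(\boldsymbol0)=0$. Let $P(t)$ be the mean of $f$ under i.i.d. Bernoulli$(t)$ coordinates. This polynomial has degree at most $d$ and vanishes at zero. Moreover, $P'(0)=\sum_jf(\boldsymbol e_j)$, where the $\boldsymbol e_j$ are the unit vectors. By (3),
$$\mathbb E[Zf]=\frac\alpha k\Big(P'(0)-\sum_l\lambda_lP(t_l)\Big)=0,$$
which proves (6).

Next, $|z_l|=N\sqrt{t_l}/\varphi\ge1$, so
$$\chi\triangleq\sum_lb_l(z_l-1)^2\le4\sum_lb_lz_l^2=4\eta.$$
The *Empty* component contributes
$$\frac{\big(\sum_lb_l(z_l-1)\big)^2}{1-\alpha-b}\le\frac{b\chi}{1-\alpha-b}\le\frac\chi2$$
to the variance of $Z$. Hence $\mathbb E[Z^2]\le1+6\eta\le1+\frac2{3n}$.

**Step 4: The lower bound.** Apply (6) to one sample at a time. This gives $\mathbb E[G\prod_iZ_i]=G(\boldsymbol0,\dots,\boldsymbol0)=0$. By Cauchy–Schwarz,
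$$k^2=\Big(\mathbb E\Big[(k-G)\prod_iZ_i\Big]\Big)^2\le e^{2/3}\,\mathbb E(G-k)^2\le2\,\mathbb E(G-k)^2.$$
By (5), whenever (4) holds, every estimator of order $d$ satisfies
$$\max_\theta\mathrm{MSE}_\theta\ge k^2/8.\tag{7}$$

If $\Gamma<11$, the claimed bound follows from $\Pi\ge1$. Otherwise, set $\Lambda=\Gamma/11$, $\alpha=\Lambda/n$ and $\varphi=\Lambda^{-1/2}$. As $N\le2d$, we have $\eta\le4/(11^{3/2}n)$, so (4) holds.

Use (2) with $u'=S$ on *Single* and $u'=0$ elsewhere:
$$\rho\le k^2\varphi^2+\frac{k^2}{n\alpha}=\frac{2k^2}\Lambda.$$
Thus $\mathcal R^\star\le k^2/(2\Lambda)$, and (7) gives $\Pi\ge\Lambda/4=\Gamma/44$.

**Step 5: A matching estimator.** Define $q$ on $[0,1]$ through the Fejér kernel:
$$q(\sin^2\psi)=\Big(\frac{\sin d\psi}{d\sin\psi}\Big)^2=\frac1{d^2}\sum_{l,l'=0}^{d-1}\cos\big(2(l-l')\psi\big).$$
This is a polynomial of degree $d-1$. The two expressions, together with $|\sin m\psi|\le|m\sin\psi|$ for integers $m$, give
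$$0\le q(z)\le\min\Big\{1,\frac1{d^2z}\Big\},\qquad 1-q(z)\le\frac{2z}{d^2}\sum_{l,l'}(l-l')^2\le\frac{d^2z}3.\tag{8}$$

Fix any $\mu$, and set
$$\kappa=\max\{1,k/d^2\}^{1/3},\qquad L=n\sqrt\rho\,\kappa^2,\qquad t=Ld^2/k\ge n\sqrt\rho/\kappa.$$
With $y_j=\min(w_j,t)$ and $Y=\sum_jy_j$, define
$$\hat V=\frac k2+\frac1n\sum_iq\Big(\frac{Y_i}{kt}\Big)\sum_jy_{ij}\Big(r_{ij}-\frac12\Big).$$
After expanding $q$, each term involves at most $d$ positions. Hence $\hat V$ has order $d$.

Write $q$ for $q(Y/(kt))$. Since $0\le qy_j\le w_j$, the absolute bias is at most $\frac12\mathbb E[(S-Y)+Y(1-q)]$. Split $w_j=w_ju/S+w_jv/S$ and use $(z-t)_+\le z^2/(4t)$ to obtain
$$S-Y\le v+\frac{u^2}{4t}.$$
By (8),
$$Y(1-q)\le S\min\Big\{1,\frac S{3L}\Big\}\le v+\frac{uS}{3L}.$$
As $B\le\sqrt\rho$ and $Q\le n\rho$, the absolute bias is at most
$$\tfrac12\big(2+\tfrac14+\tfrac13\big)\kappa\sqrt\rho=\tfrac{31}{24}\kappa\sqrt\rho.$$

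Again by (8), $(qY)^2\le\min(S,L)^2\le uS+vL$. The variance is therefore at most $\frac14(\rho+LB/n)\le\frac12\kappa^2\rho$. Lemma 1 now gives
$$\mathcal R_d\le\tfrac{1249}{576}\kappa^2\rho\le35\,\kappa^2\,\mathcal R^\star.$$
Finally, the constant estimator $k/2$ has MSE at most $k^2/4\le(n+1)\rho/4\le8n\,\mathcal R^\star$. Taking the better of the two estimators completes the proof. $\square$

In the instance of Step 2, each weight identifies the item shown at its position. The lower bound therefore also covers order-$d$ estimators that see the items at their positions and know both policies in full.

### 3.2 One shared baseline pays only a constant

Interactions of high order can be cheap to compute. Let $X=\sum_jw_jr_j$ and $R=X/S\in[0,1]$. Choose $\hat\beta\in[0,1]$ to minimise the sample variance of $X_i-\beta S_i$. This is the least-squares slope of $X$ on $S$, projected onto $[0,1]$. If all $S_i$ are equal, take the mean of the $R_i$. Define
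$$\hat V_{\rm shared}=k\hat\beta+\frac1n\sum_i(X_i-\hat\beta S_i).$$
Apart from the projection, this is the classical regression estimator [3] applied to the total weight. It takes $O(nk)$ operations.

**Theorem 3 (Minimax optimality of a shared baseline).** *For every $n\ge2$, every $k$ and every $\mu$,*
$$\mathcal R(\hat V_{\rm shared},\mu)\le18\rho\le288\,\mathcal R^\star(\mu).$$
*For $n\ge121$, the constants improve to $8$ and $128$.*

*Proof.* Let $m$ index a sample with the largest total weight. We show that this sample is the only obstacle, and that variance minimisation controls it.

**Step 1: Removing the heaviest sample.** Define
$$s=\sum_{i\ne m}v_i,\qquad T=\sum_{i\ne m}S_i^2,\qquad H=\sum_{i\ne i'}v_iv_{i'},$$
where the last sum is over all ordered pairs of distinct indices. Independence gives $\mathbb E[H]\le n^2B^2$. Since $v_i^2\le v_iv_m$,
$$s^2+\sum_{i\ne m}v_i^2\le H.\tag{9}$$
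If $s>0$, then $u_m=\tau$. So $2\tau s\le u_m^2+s^2$ in all cases, and
$$T=\sum_{i\ne m}u_i^2+2\tau s+\sum_{i\ne m}v_i^2\le\sum_iu_i^2+H.$$
Consequently, $\mathbb E[T]\le n^2\rho$.

**Step 2: Error decomposition.** For each fixed $\beta$, we have $V=k\beta+\mathbb E[S(R-\beta)]$. Hence
$$\hat V_{\rm shared}-V=E_1(\hat\beta)+E_2(\hat\beta)+\frac{v_m(R_m-\hat\beta)}n,$$
where
$$E_1(\beta)=\frac1n\sum_iu_i(R_i-\beta)-\mathbb E[u(R-\beta)],$$
$$E_2(\beta)=\frac1n\sum_{i\ne m}v_i(R_i-\beta)-\mathbb E[v(R-\beta)].$$
Both functions are affine, so their absolute values on $[0,1]$ are largest at an endpoint. This gives
$$\mathbb E[E_1(\hat\beta)^2]\le\frac{\mathbb E[u^2R^2]+\mathbb E[u^2(1-R)^2]}n\le\frac Qn.$$
At either endpoint, $|E_2|$ is the distance between a number in $[0,s/n]$ and a number in $[0,B]$. Thus $E_2(\hat\beta)^2\le s^2/n^2+B^2$, which has mean at most $2B^2$ by (9). Writing $\|\cdot\|_2$ for the root mean square,
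$$\|E_1(\hat\beta)+E_2(\hat\beta)\|_2\le\sqrt{Q/n}+\sqrt2B\le\sqrt{3\rho}.$$

**Step 3: The residual of the heaviest sample.** Let $e_i=S_i(R_i-\hat\beta)$. Let $\bar e$ be the mean of all the $e_i$, and $\bar e'$ their mean over $i\ne m$.

The candidate $\beta=R_m$ makes the $m$-th residual zero, and leaves a sum of squares of at most $T$. Since $\hat\beta$ minimises the sample variance,
$$\frac{n-1}n(e_m-\bar e')^2\le\sum_i(e_i-\bar e)^2\le T.$$
Also $|e_i|\le S_i$, so $|\bar e'|\le\sqrt{T/(n-1)}$. Therefore
$$v_m|R_m-\hat\beta|\le|e_m|\le A_n\sqrt T,\qquad A_n=\frac{\sqrt n+1}{\sqrt{n-1}}.$$

**Step 4: Combining the bounds.** Steps 1–3 give $\mathrm{MSE}\le(\sqrt3+A_n)^2\rho$. The sequence $A_n$ decreases, with $A_2=1+\sqrt2$ and $A_{121}=\sqrt{6/5}$. These values and Lemma 1 give the stated constants. $\square$

Other methods control large weights by selecting a threshold, either from the policies [10] or from the data [12, 16]. Here no threshold is computed: $\tau$ appears only in the analysis. Even for $k=1$, the theorem shows that a fitted baseline retains the optimal rate when the weights have infinite variance.

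### 3.3 Existing estimators pay more

Let $\hat\beta_\perp$-IPM be the estimator of Section 3.2 applied to each position separately and then summed. It is the fitted version of $\beta_\perp^\star$-IPM, with baselines projected onto the reward range. We also consider the globally self-normalised estimator $k\sum_iX_i/\sum_iS_i$ (cf. [9]).

**Proposition 4 (Prices of standard estimators).** *Let $n\ge2$.*

1. *If $n\ge k$, the price of $\hat\beta_\perp$-IPM lies between $k/16$ and $288k$, and that of SNIPM is at least $k/16$.*
2. *SNIPM and the globally self-normalised estimator both have price at least $\sqrt n/8$.*
3. *Every estimator that is unbiased for all reward laws has infinite price. So does $\boldsymbol\beta$-IPM with oracle baselines, including the jointly optimal ones.*

*Proof.* (1) Let $\rho_j$ be the quantity (1) for the single weight $w_j$. Apply (2) with $u'=w_ju/S$ and sum over $j$ to get $\sum_j\rho_j\le\rho$. By Theorem 3, the MSE of $\hat\beta_\perp$-IPM is at most $(\sum_j\sqrt{18\rho_j})^2\le18k\rho$.

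For the lower bound, let $\boldsymbol h=\boldsymbol e_j$ with probability $1/n$ for each $j$, and $\boldsymbol h=\boldsymbol0$ otherwise. Set $w_j=nh_j$ and $r_j=\theta h_j$. Then $\rho\le\mathbb E[S^2]/n=k$, so $\mathcal R^\star\le k/4$.

Both estimators return $\theta$ at each position that receives a positive weight. Elsewhere, their output does not depend on $\theta$. In the notation of (5),
$$\mathbb E[G]=k\big(1-(1-1/n)^n\big)\le3k/4.$$
One of the two MSEs is therefore at least $k^2/64$.

(2) Let all $k$ weights equal a variable $W$. It takes the value $n$ with probability $n^{-3/2}$, and otherwise the constant in $(0,1)$ that makes $\mathbb E[W]=1$. Taking $u'=k\min(W,1)$ in (2) gives $\mathcal R^\star\le k^2/(2n)$.

Let all rewards equal one independent fair coin. The two estimators then coincide. Restricting to $W_1=n$ and applying Jensen's inequality to the other weights, their MSE is
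$$\frac{k^2n}4\,\mathbb E\frac{W_1^2}{(\sum_iW_i)^2}\ge\frac{k^2}{4\sqrt n}\cdot\frac{n^2}{(2n-1)^2}\ge\frac{k^2}{16\sqrt n}.$$

(3) Let all weights equal $M$ with probability $1/M$, and zero otherwise. Let all rewards equal one Bernoulli variable with conditional mean $\frac12+\varepsilon S$. At $\varepsilon=0$, the derivative of $V$ is $\mathbb E[S^2]$ and the Fisher information is $4n\,\mathbb E[S^2]$.

By the Cramér–Rao inequality, an unbiased estimator has variance at least $k^2M/(4n)$ there. This includes $\boldsymbol\beta$-IPM for every fixed $\boldsymbol\beta$, and hence for the oracle's choice. Since $\mathcal R^\star\le k^2/4$, letting $M\to\infty$ proves the claim. $\square$

### 3.4 A practical note on cross-fitting joint baselines

Rewards usually decay with rank, so separate baselines can reduce the asymptotic variance. Jeunen and Gupta [6] suggest cross-fitting when exact unbiasedness is required. By Proposition 4, this has an unbounded price. We can keep separate baselines and avoid that price by cross-fitting the vector and fitting one common shift in-sample.

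Let $n\ge4$ be even, and split $\mathcal D$ into two halves.

1. On the first half, choose $\tilde{\boldsymbol\beta}\in[0,1]^k$ to minimise the sample variance of $X-\boldsymbol\beta^\top\boldsymbol w$.
2. On the second half, choose $\hat\gamma\in[-1,1]$ to minimise the sample variance of $X-\tilde{\boldsymbol\beta}^\top\boldsymbol w-\gamma S$.
3. Evaluate $\boldsymbol\beta$-IPM on the second half, with baselines $\hat{\boldsymbol\beta}=\tilde{\boldsymbol\beta}+\hat\gamma\boldsymbol1$.

Swap the halves, and let $\hat V_{\rm joint}$ be the average of the two results.

**Theorem 5 (Joint baselines at a constant price).** *For every $\mu$, we have $\mathcal R(\hat V_{\rm joint},\mu)\le144\rho$. For every fixed law of $(\boldsymbol w,\boldsymbol r)$ with $\mathbb E[S^2]<\infty$,*
$$\limsup_{n\to\infty}\,n\,\mathrm{MSE}(\hat V_{\rm joint})\le\min_{\boldsymbol\beta\in[0,1]^k}\sigma^2(\boldsymbol\beta)\le\liminf_{n\to\infty}\,n\,\mathrm{MSE}(\hat V_{\rm SNIPM}),$$
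*where $\sigma^2(\boldsymbol\beta)=\mathrm{Var}(X-\boldsymbol\beta^\top\boldsymbol w)$.*

*Proof.* **Step 1: The finite-sample bound.** Condition on the first half. The variable $R'=(X-\tilde{\boldsymbol\beta}^\top\boldsymbol w)/S$ lies in $[-1,1]$, and $V=\sum_j\tilde\beta_j+\mathbb E[SR']$. Apply Theorem 3 to the second half, with all rewards replaced by $(R'+1)/2$.

Rescaling multiplies the MSE by four. By (2), halving the sample size at most doubles $\rho$. Each half thus gives an MSE of at most $144\rho$, and averaging preserves this bound.

**Step 2: Convergence of the baselines.** Let $C=\mathrm{Cov}(\boldsymbol w)$ and $\|\boldsymbol\beta\|_C^2=\boldsymbol\beta^\top C\boldsymbol\beta$. If $\boldsymbol\beta'$ minimises $\sigma^2$ on a convex set, then every $\boldsymbol\beta$ in that set satisfies
$$\sigma^2(\boldsymbol\beta)-\sigma^2(\boldsymbol\beta')\ge\|\boldsymbol\beta-\boldsymbol\beta'\|_C^2.\tag{10}$$
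Fix a minimiser $\boldsymbol\beta^\circ$ on $[0,1]^k$, and a minimiser $\boldsymbol\beta^\dagger$ on the segment $\{\boldsymbol\beta^\circ+\gamma\boldsymbol1:|\gamma|\le1\}$.

The sample variances converge to $\sigma^2$ in probability, uniformly on bounded sets. By (10), $\|\tilde{\boldsymbol\beta}-\boldsymbol\beta^\circ\|_C\to0$ in probability. Since $\sigma$ is 1-Lipschitz for $\|\cdot\|_C$, it follows that $\sigma^2(\boldsymbol\beta^\circ+\hat\gamma\boldsymbol1)\to\sigma^2(\boldsymbol\beta^\dagger)$. Using (10) again gives $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^\dagger\|_C\to0$ in probability.

**Step 3: Convergence of the MSE.** Let $\bar{\boldsymbol w}$ be the mean weight vector of the second half. Almost surely, $\bar{\boldsymbol w}-\boldsymbol1$ lies in the range of $C$. The squared change from replacing $\hat{\boldsymbol\beta}$ by $\boldsymbol\beta^\dagger$ is therefore at most
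$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta^\dagger\|_C^2\cdot(\bar{\boldsymbol w}-\boldsymbol1)^\top C^+(\bar{\boldsymbol w}-\boldsymbol1),$$
where $C^+$ is the pseudoinverse.

The first factor is bounded and tends to zero in probability. The second, multiplied by $n/2$, converges in law to a chi-squared variable with the same mean, so it is uniformly integrable. The product thus has mean $o(1/n)$. The same holds with the halves swapped, so
$$n\,\mathrm{MSE}(\hat V_{\rm joint})\to\sigma^2(\boldsymbol\beta^\dagger)\le\sigma^2(\boldsymbol\beta^\circ).$$

Finally, by the Delta method, $\sqrt n(\hat V_{\rm SNIPM}-V)$ has a centred normal limit. Its variance is $\sigma^2(\boldsymbol\beta)$ at $\beta_j=\mathbb E[w_jr_j]\in[0,1]$. Fatou's lemma gives the last inequality. $\square$

### 3.5 Discussion & Practical Takeaway

For $n\ge\max\{k,4\}$, the results compare as follows.

| Estimator | Price |
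|---|---|
| IPM with fixed, oracle or cross-fitted baselines | $\infty$ |
| SNIPM | $\Omega(k+\sqrt n)$ |
| Global self-normalisation | $\Omega(\sqrt n)$ |
| $\hat\beta_\perp$-IPM | $\Theta(k)$ |
| Best position-wise estimator | $\Theta(k^{2/3})$ |
| Best estimator of order $d\le\sqrt k$ | $\Theta((k/d^2)^{2/3})$ |
| $\hat V_{\rm shared}$, and $\hat V_{\rm joint}$ for even $n$ | $\Theta(1)$ |

These are worst-case comparisons, and the hard logging policy depends on $n$. They do not imply that a shared baseline wins on every instance. The constants are not optimised, so the bounds describe growth with $k$ and say little about short lists. Theorem 5 competes with baselines in $[0,1]^k$, and the unrestricted optimum can lie outside that set.

Our benchmark uses only weights and rewards. Knowledge of the items and policies can make the gap larger still. In the instance of Theorem 2, take $\varphi=1$ and $n\alpha=\min\{n,k/d^2\}/36$, so that (7) still holds. For these particular policies, importance weighting of $r_j-\frac12$ on the rankings with exactly one match gives an unbiased estimate of $V-k/2$ under the IPM. Its variance is at most $k^2/(4n\alpha)$, so the gap is at least $\min\{n,k/d^2\}/72$. We do not determine the exact price in that richer setting.

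For $d=1$, the hard instance has a familiar form: most traffic barely overlaps with the target ranking, and a small bucket shows it in full. Such logs call for an estimator that reacts to the total weight of a ranking. Fitting one common baseline shift on the evaluation data achieves this.

## 4 Conclusions & Outlook

We determined the cost of assembling an off-policy ranking estimate from small groups of positions. Position-wise estimators lose a factor of order $\min\{n,k^{2/3}\}$ against the minimax MSE, however their components are designed. Groups of $d\le\sqrt k$ positions replace $k$ by $k/d^2$.

The results also give a finite-sample argument for additive control variates. A shared fitted baseline has a constant price, whilst a shared normaliser does not. The in-sample fit, which is the source of the estimator's bias, is also what controls the heaviest ranking in the log.

Two questions remain open: the sharp constant in Theorem 2, and the exact price of order $d$ when estimators may use the items and both policies in full.
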